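# STRONG CONSISTENCY AND OPTIMALITY OF AUTOMATIC KERNEL REGRESSION ESTIMATES WITHOUT VARIANCE OR INDEPENDENCE OF THE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel regression estimate whose bandwidth is chosen by ordinary least squares cross-validation. For a regular random design we prove an oracle inequality for the $L_2$ error, with leading constant arbitrarily close to one, which holds for *individual* error vectors: the probability refers to the design alone. The remainder is proportional to the empirical variance of the errors divided by the sample size. For *all* stationary ergodic errors with mean zero, including errors with infinite variance, the estimate is strongly consistent, and it is asymptotically optimal apart from the shift caused by the sample mean of the errors. No deterministic sequence of candidate bandwidths is even weakly consistent in this generality. For arbitrary designs an oracle inequality remains true for the leave-one-out error, whereas $L_2$ consistency can fail.

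*Key words and phrases:* Asymptotic optimality, automatic kernel estimates, cross-validation, dependent errors, infinite variance, strong consistency.

## 1. Introduction

### 1.1 *Nonparametric regression function estimation*

Suppose that the design points $X_1,X_2,\dots$ are drawn independently from a distribution $\mu$ on $\mathbb R^d$ and that the responses are
$$Y_i=m(X_i)+v(X_i)e_i. \tag{1.1}$$
The functions $m$ and $v$ are measurable and unknown, $m$ is bounded, and $0<v_0\le v\le1$. The sequence of errors $(e_i)$ is independent of the sequence $(X_i)$. The errors may depend on each other, and they may be deterministic. If $\mathbf Ee_i=0$, then $m$ is the regression function.

For a kernel $K:\mathbb R^d\to\mathbb R_+$ and a bandwidth $h>0$ put $K_h(x,y)=K((x-y)/h)$. With the convention $0/0=0$, the kernel estimate and its $L_2$ error are
$$m_n^{(h)}(x)=\frac{\sum_{j=1}^nK_h(x,X_j)Y_j}{\sum_{j=1}^nK_h(x,X_j)},\qquad L_n(h)=\int|m_n^{(h)}-m|^2\,d\mu .$$

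### 1.2 *Consistency and asymptotic optimality*

A sequence of possibly random bandwidths $H_n$, taken from sets $\mathcal Q_n$, gives a **weakly (strongly) consistent** estimate if $L_n(H_n)\to0$ in probability (almost surely). It is **asymptotically optimal** if
$$L_n(H_n)\Big/\inf_{h\in\mathcal Q_n}L_n(h)\to1\quad\text{in probability.}$$

For independent identically distributed data with $\mathbf EY_1^2<\infty$ and suitable kernels, every deterministic sequence with $h_n\to0$ and $nh_n^d\to\infty$ gives weak consistency (Devroye and Wagner (1980), Spiegelman and Sacks (1980)). Without a variance the situation changes. A single error of size $z$ adds to the estimate a bump whose squared norm is of order $z^2/(n^2h^d)$. A good bandwidth therefore has to react to the largest errors in the sample.

### 1.3 *Automatic kernel estimates*

Let $m_{n,i}^{(h)}$ be the kernel estimate computed without $(X_i,Y_i)$. Cross-validation selects
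$$H_n=\arg\min_{h\in\mathcal Q_n}CV_n(h),\qquad CV_n(h)=\frac1n\sum_{i=1}^n\big(Y_i-m_{n,i}^{(h)}(X_i)\big)^2. \tag{1.2}$$

Kohler, Krzyżak and Walk (2003) proved that this rule is strongly consistent for independent identically distributed data with bounded responses and any design. They require that the candidates include a consistent deterministic sequence, and they transfer its consistency to $H_n$. Wong (1983) treated equispaced designs and errors with four moments.

Asymptotic optimality of (1.2) was proved by Härdle and Marron (1985) under bounded conditional moments of all orders. The results of Li (1987) for fixed designs need at least four moments. Distribution-free oracle inequalities are known for bounded responses (Walk (2002), Chapter 8 of Györfi *et al.* (2002)) and, for nearest neighbor estimates, for sub-Gaussian errors (Azadkia (2019)).

For dependent errors with finite variance, Efromovich (1999) and Yang (2001) found that under a random design the dependence affects the rate of convergence only through the overall level of $m$. Kulik and Lorek (2011) analyzed cross-validation for linear long memory errors with four moments. For data with outliers, robust criteria have been proposed in combination with robust smoothers, see Leung (2005).

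The usual justification of (1.2) is that $CV_n(h)$ estimates the mean squared prediction error. If the errors have infinite variance, that quantity is infinite for every $h$. We show that the rule is nevertheless consistent and optimal, and that independence of the errors is not needed either. We know of no earlier optimality result for (1.2) with infinite variance. The consistency cannot be inherited from a deterministic sequence fixed in advance, since no such sequence works for all integrable errors.

### 1.4 *Notation*

We write $\|\cdot\|$ for Euclidean norms, $S_{x,r}$ for the open ball with center $x$ and radius $r$, and $S$ for the support of $\mu$. The empirical distribution of $X_1,\dots,X_n$ is $\mu_n$. The norm and inner product of $L_2(\mu)$ carry the index $\mu$. For $a,b\in\mathbb R^n$ put $\langle a,b\rangle_n=a^Tb/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. A function used as a vector stands for its values at $X_1,\dots,X_n$. The Frobenius norm of a matrix is $\|A\|_F$. The constants $c,C>0$ may change from line to line.

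### 1.5 *Outline*

Section 2 contains four theorems, which are proved in Sections 3 to 6. Two quoted inequalities are stated in the Appendix.

## 2. Main results

We use the following conditions.

**(A1)** $S$ is compact and connected, and for some $0<s\le d$ and $c_0\ge1$
$$c_0^{-1}r^s\le\mu(S_{x,r})\le c_0r^s\qquad(x\in S,\ 0<r\le1).$$

**(A2)** $K(u)=\tilde K(\|u\|^2)$, where $\tilde K:\mathbb R_+\to\mathbb R_+$ is three times continuously differentiable, $\tilde K(0)>0$, and $|\tilde K^{(l)}(t)|\le C(1+t)^{-l-1-d/2}$ for $l=0,\dots,3$.

**(A3)** $\mathcal Q_n$ is a closed subset of $I_n=[h_{\min}(n),1]$ which contains all powers of $1/2$ in $I_n$, where $h_{\min}(n)\to0$ and $nh_{\min}^s(n)/\log n\to\infty$.

Condition (A1) holds for every density on a cube which is bounded away from zero and infinity, and for such densities on compact connected smooth submanifolds. The Gaussian kernel and $(1-\|u\|^2)_+^4$ satisfy (A2). In (A3) one may take the whole interval. By Lemma 3.3 below, the minimum in (1.2) is attained outside an event of probability $O(n^{-2})$. On that event $H_n\in\mathcal Q_n$ is arbitrary. We take $H_n$ to be measurable.

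Put
$$\bar e_n=\frac1n\sum_{i=1}^ne_i,\qquad\sigma_n^2=\frac1n\sum_{i=1}^n(e_i-\bar e_n)^2 .$$
Subtracting a constant $a$ from all errors and adding $av$ to $m$ leaves the data unchanged. For an individual error vector the natural target and error criterion are therefore
$$\bar m_n=m+\bar e_nv,\qquad\bar L_n(h)=\int|m_n^{(h)}-\bar m_n|^2\,d\mu .$$
Note that $|L_n(h)^{1/2}-\bar L_n(h)^{1/2}|\le|\bar e_n|$.

**THEOREM 2.1.** *Assume (A1)–(A3), and let $0<\delta<1$ and $M>0$. There are $C$ and $n_0$, depending only on $\delta,M,\mu,K,v_0$ and the sequence $h_{\min}(n)$, with the following property. For all $n\ge n_0$, all $m$ and $v$, and all real numbers $e_1,\dots,e_n$ such that*
$$\sup\bar m_n-\inf\bar m_n\le M\sigma_n, \tag{2.1}$$
*we have with probability at least $1-\delta$*
$$\bar L_n(H_n)\le(1+\delta)\inf_{h\in\mathcal Q_n}\bar L_n(h)+C\,\frac{\sigma_n^2}{n}. \tag{2.2}$$

Condition (2.1) only prevents the noise from being small compared with the signal. In particular, a single error may account for almost all of $\sigma_n^2$. No smoothness of $m$ is assumed.

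The idea of the proof is the following. Given the set of design points, the errors are assigned to them by a uniform random permutation. Both $CV_n(h)$ and $\bar L_n(h)$ are quadratic in the errors. Their diagonal parts need not concentrate, but they nearly coincide, apart from a term which does not depend on $h$. The off-diagonal parts have second moments which are controlled by $\sigma_n$ alone.

**COROLLARY 2.1.** *Assume (A1)–(A3). Let $m$ not be $\mu$-a.e. constant, and let the errors satisfy*
$$\bar e_n=o_P(1),\qquad\sigma_n^2=o_P(n),\qquad1/\sigma_n=O_P(1). \tag{2.3}$$
*Then $\bar L_n(H_n)/\inf_{h\in\mathcal Q_n}\bar L_n(h)\to1$ in probability. If in addition $\sqrt n\,\bar e_n/\sigma_n=O_P(1)$, then also $L_n(H_n)/\inf_{h\in\mathcal Q_n}L_n(h)\to1$ in probability.*

Every stationary ergodic sequence with $\mathbf Ee_1=0$ and $0<\mathbf E|e_1|<\infty$ satisfies (2.3). This follows from the ergodic theorem and from $\max_{i\le n}|e_i|=o(n)$ a.s. For independent identically distributed errors of this kind, the additional condition holds if they are symmetric, or have finite variance, or belong to the domain of attraction of a stable law of index in $(1,2)$.

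For strong consistency we need only the moment which makes $m$ a regression function.

**THEOREM 2.2.** *Assume (A1)–(A3). If $(e_i)$ is stationary and ergodic with $\mathbf E|e_1|<\infty$ and $\mathbf Ee_1=0$, then*
$$\int|m_n^{(H_n)}(x)-m(x)|^2\mu(dx)\to0\qquad(n\to\infty)\quad\text{a.s.}$$

Cross-validation could be misled by large errors which lie close together and predict each other. The proof shows that, almost surely and at all scales simultaneously, such pairs eventually contribute little compared with the bumps which the large errors produce.

The next result needs neither (A1)–(A3) nor (2.1). It concerns the leave-one-out error
$$\tilde L_n(h)=\frac1n\sum_{i=1}^n\big(m_{n,i}^{(h)}(X_i)-\bar m_n(X_i)\big)^2 .$$
A measurable kernel is called boxed if $c_1I_{S_{0,r_1}}\le K\le c_2I_{S_{0,r_2}}$ for some positive $c_1,c_2,r_1,r_2$.

**THEOREM 2.3.** *Let $K$ be boxed and $0<\delta<1$. There is $C=C(\delta,K)$ such that for all $n\ge2$, all finite sets $\mathcal Q_n\subset(0,\infty)$, all $\mu$, $m$, $v$ and all real numbers $e_1,\dots,e_n$, with probability at least $1-\delta$*
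$$\tilde L_n(H_n)\le(1+\delta)\min_{h\in\mathcal Q_n}\tilde L_n(h)+C|\mathcal Q_n|^2\frac{\sigma_n^2}n .$$

Finally, Theorem 2.2 needs both a data-dependent bandwidth and some condition on the design.

**THEOREM 2.4.** a) *Assume (A1)–(A3), and let $m$ not be $\mu$-a.e. constant. For every deterministic sequence $h_n\in I_n$ there are independent identically distributed, symmetric, integrable errors for which $L_n(h_n)$ does not tend to zero in probability.*

b) *Let $d=1$, $v\equiv1$ and $K(u)=(1-u^2)_+^4$, and let $\mathcal Q_n$ consist of the powers of $1/2$ in $[n^{-3/4},1]$. There are a distribution $\mu$ on $[0,1]$, a bounded $m$ and independent identically distributed, symmetric, integrable errors such that*
$$\limsup_{n\to\infty}\mathbf P\{L_n(H_n)\ge n^{1/5}\}>0 .$$

*Remark 1.* The proof of Theorem 2.1 uses only two properties of the normalized noise vector $\varepsilon$: the conditional moment bounds (3.9), and $c\le\|\varepsilon\|_n^2\le C$ with probability tending to one. Both hold for $\varepsilon_i=Y_i-m(X_i)$ if the $(X_i,Y_i)$ are independent and identically distributed with bounded conditional variance which is not a.e. zero. In this classical model, with $m$ bounded, (2.2) thus holds for $L_n$ itself, with remainder $C/n$.

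*Remark 2.* Let $v\equiv1$, let $m$ be Lipschitz continuous, and assume (A1)–(A3), (2.3) and $h_{\min}(n)=O(n^{-1/(s+2)})$. Then (2.2), Lemma 3.4 and (3.12) below give
$$L_n(H_n)=O_P\big((\sigma_n^2/n)^{2/(s+2)}+\bar e_n^2\big).$$

*Remark 3.* The ratios in Corollary 2.1 converge in probability. Härdle and Marron (1985) obtain almost sure convergence, and allow less smooth kernels, under their moment conditions. Also, optimality refers to the family of kernel estimates. With heavy tails, nonlinear robust estimates may do better than every member of this family.

## 3. Proof of Theorem 2.1

In Sections 3 and 4, $n$ is large, $h$ ranges over $I_n$, and $x,y$ range over $S$. All $o(1)$ terms are uniform in $h$, $x$ and the indices. Put
$$p=h^s,\qquad\partial=h\frac d{dh},\qquad\Phi_h(x,y)=(1+\|x-y\|/h)^{-d-2}.$$
By (A2), $K$ is Lipschitz continuous, $|\partial^lK_h|\le C\Phi_h$ for $l\le3$, and $K\ge c$ on a ball $S_{0,r_0}$ with $r_0\le1$. The upper bound in (A1) holds for all $r>0$. Summing over dyadic shells for the upper bounds, we get
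$$\int\Big(1+\frac{\|x-y\|}h\Big)\Phi_h(x,y)\mu(dy)\le Cp,\qquad cp\le f_h(x):=\int K_h(x,y)\mu(dy)\le Cp. \tag{3.1}$$
For bounded measurable $g$ define the bias
$$B_hg(x)=\frac1{f_h(x)}\int K_h(x,y)(g(y)-g(x))\mu(dy).$$
Since $|\partial^l(K_h/f_h)|\le C\Phi_h/p$, (3.1) and the Cauchy–Schwarz inequality give
$$\sup|\partial^lB_hg|\le C\sup|g|,\qquad\|\partial^lB_hg\|_\mu\le C\|g\|_\mu\qquad(l\le3). \tag{3.2}$$

We need four lemmas. The first is a moment computation for permutation statistics of the kind introduced by Daniels (1944) and Hoeffding (1951). What matters here is that no fourth moments appear.

**LEMMA 3.1.** *Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$, $n\ge2$. Let $\xi_j=g_j(\pi(j))$ with $\mathbf E\xi_j=0$ and $\mathbf E\xi_j^2=\tau_j^2$. Then, with an absolute constant $C$,*
$$\mathbf E\Big(\sum_j\xi_j\Big)^2\le2\sum_j\tau_j^2,\qquad\mathbf E\Big(\sum_{j\ne k}A_{jk}\xi_j\xi_k\Big)^2\le C\sum_{j\ne k}A_{jk}^2\tau_j^2\tau_k^2 .$$

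PROOF OF LEMMA 3.1. For $j\ne k$ we have $\mathbf E\xi_j\xi_k=-\sum_ag_j(a)g_k(a)/(n(n-1))$. This is at most $\tau_j\tau_k/(n-1)$ in modulus, which gives the first bound.

For the second we may rescale so that $\tau_j=1$, and we set $A_{jj}=0$. Consider $\mathbf E\xi_j\xi_k\xi_{j'}\xi_{k'}$, and let $r$ be the number of distinct indices. This expectation is a sum over $r$ distinct arguments, divided by $n(n-1)\cdots(n-r+1)\ge cn^r$. By inclusion and exclusion, the sum is a bounded linear combination of products of unrestricted sums $\sum_a\prod g_\cdot(a)$, among which the four factors are distributed. A sum with one factor vanishes. A sum with $q\ge2$ factors is at most $n^{q/2}$ in modulus, by Hölder's inequality and because the $\ell_q$ norm is at most the $\ell_2$ norm. Hence the expectation is at most $Cn^{2-r}$ in modulus. The second moment in question is therefore bounded by a constant times
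$$\|A\|_F^2+\frac1n\sum_j\Big(\sum_k(|A_{jk}|+|A_{kj}|)\Big)^2+\frac1{n^2}\Big(\sum_{j,k}|A_{jk}|\Big)^2\le6\|A\|_F^2.\qquad\square$$

**LEMMA 3.2.** a) *If $F$ is continuously differentiable and $r(h)=\gamma h^\alpha$ with $\gamma>0$, then*
$$\sup_{h\in I_n}\frac{F^2}{r^2}\le C(\alpha)\int_{I_n}\frac{F^2+(\partial F)^2}{r^2}\,\frac{dh}h .$$

b) *Let $T$ be a linear map from an inner product space to random variables, with $\mathbf E(Ta)^2\le\|a\|^2$. Let $a(h)$ be a three times continuously differentiable curve with $\|\partial^3a\|\le\Gamma$ and $\partial(Ta)=T\partial a$. Then*
$$\mathbf E\sup_{h\in I_n}\frac{p^{3/4}\,(Ta(h))^2}{(\|a(h)\|+p^2\Gamma)^2}\le C(s).$$

PROOF OF LEMMA 3.2. Use the variable $t=-\log h$. On an interval of length at least one, $\sup u^2\le\int(2u^2+u'^2)\,dt$. Taking $u=F/r$ gives a).

For b), cut the part of the range which lies in $[j,j+1]$ into $\lceil\exp(2sj/3)\rceil$ equal intervals. Each has length $\ell\le Cp^{2/3}$. On one such interval write $a=P+\rho$, where $P$ is the Taylor polynomial of degree two at the left endpoint. Then $\|\rho'\|\le\Gamma\ell^2$ and $\|\rho\|\le\Gamma\ell^3$, and
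$$\mathbf E\sup(T\rho)^2\le\ell\int\mathbf E(T\rho')^2dt\le\Gamma^2\ell^6 .$$
The values of $P$ lie in the span of at most three orthonormal vectors $u_l$. Hence $(TP)^2\le(\|a\|+\Gamma\ell^3)^2\sum_l(Tu_l)^2$. Thus $\mathbf E\sup\{(Ta)^2/(\|a\|+p^2\Gamma)^2\}\le C$ on each interval. Now multiply by $p^{3/4}$ and sum, using $\sum_j\exp(2sj/3-3sj/4)<\infty$. $\square$

Define the weights by $m_n^{(h)}(x)=\sum_jw_j(x)Y_j$ and $m_{n,i}^{(h)}(X_i)=\sum_jW_{ij}Y_j$, with $W_{ii}=0$. For $a\in\mathbb R^n$ put $wa=\sum_ja_jw_j$. Let
$$G_{jk}=\langle w_j,w_k\rangle_\mu,\qquad\tilde G=W^TW/n .$$

**LEMMA 3.3.** a) *Let $(\gamma_i)$ be a bounded real sequence. Let $\phi_{x,h}$ be measurable functions with $|\phi_{x,h}(y)|\le C\Phi_h(x,y)$ which, for each $y$, are Lipschitz in $(x,h)$ with constant $n^C$. Then, outside an event of probability $O(n^{-2})$,*
$$\frac1{np}\sum_{i=1}^n\gamma_i\Big(\phi_{x,h}(X_i)-\int\phi_{x,h}\,d\mu\Big)=o(1).$$

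b) *There are events $\Omega_n$, determined by the design, with $\mathbf P(\Omega_n^c)=O(n^{-2})$, on which the following hold for $l\le3$. With factors $1+o(1)$ which do not depend on $j$,*
$$w_j(x)=(1+o(1))\frac{K_h(x,X_j)}{nf_h(x)},\qquad W_{ij}=(1+o(1))\frac{K_h(X_i,X_j)}{nf_h(X_i)}\quad(i\ne j). \tag{3.3}$$
*Furthermore,*
$$\sum_j\Phi_h(x,X_j)\le Cnp,\qquad\|\partial^lw\,a\|_\mu+\|\partial^lW a\|_n\le C\|a\|_n\quad(a\in\mathbb R^n), \tag{3.4}$$
$$|A_{jk}|+|\partial A_{jk}|\le C\,\frac{\Phi_h(X_j,X_k)}{n^2p}\qquad\text{for }A\in\{G,\tilde G,W/n\}, \tag{3.5}$$
$$\frac c{n^2p}\le G_{jj}=(1+o(1))\tilde G_{jj}. \tag{3.6}$$

PROOF OF LEMMA 3.3. a) The summands are bounded and, by (3.1), have variance at most $Cp$. Let $\eta_n=(\log n/(nh_{\min}^s(n)))^{1/4}$. For fixed $(x,h)$, Lemma A.1 bounds the probability of a deviation larger than $\eta_n$ by
$$2\exp(-c\eta_n^2np)\le2\exp(-c\eta_n^{-2}\log n).$$
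Since $\eta_n\to0$, a union bound over a sufficiently fine net of $S\times I_n$ of polynomial size proves the claim.

b) Apply a) with $\gamma_i=1$ to the three functions $K_h(x,y)$, $\Phi_h(x,y)$ and $p^2K_h(x,y)^2/f_h(y)^2$. Omitting one summand does not matter, because $np\to\infty$. The first two functions give (3.3) and the first part of (3.4). By the quotient rule,
$$|\partial^lw_j(x)|\le C\frac{\Phi_h(x,X_j)}{np},\qquad|\partial^lW_{ij}|\le C\frac{\Phi_h(X_i,X_j)}{np}. \tag{3.7}$$
Thus $(\partial^lw\,a)^2\le C\sum_j|\partial^lw_j|a_j^2$ and $\int|\partial^lw_j|\,d\mu\le C/n$. The same holds for $W$ with $\mu_n$ in place of $\mu$. This completes (3.4).

The triangle inequality gives
$$\Phi_h(x,y)\Phi_h(x,z)\le C\Phi_h(y,z)\big(\Phi_h(x,y)+\Phi_h(x,z)\big).$$
Integrating over $x$ with respect to $\mu$ or $\mu_n$ and using (3.7), we obtain (3.5). Finally, by (3.3) and the third function, both $G_{jj}$ and $\tilde G_{jj}$ equal
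$$(1+o(1))\,n^{-2}\int K_h(X_j,y)^2f_h(y)^{-2}\mu(dy),$$
and the integral is at least $c/p$. $\square$

The last lemma uses the path method for spectral gaps, cf. Diaconis and Stroock (1991).

**LEMMA 3.4.** *Let $g$ be bounded and measurable. Then $p^2\|g-\int g\,d\mu\|_\mu\le C\|B_hg\|_\mu$, and $\|B_hg\|_\mu\to0$ as $h\to0$. If $g$ is Lipschitz continuous, then $\|B_hg\|_\mu=O(h)$.*

PROOF OF LEMMA 3.4. The third claim follows from (3.1). The second follows from the third by (3.2) and the density of Lipschitz functions in $L_2(\mu)$. For the first, assume $\int g\,d\mu=0$. By the symmetry of $K_h$,
$$\mathcal E:=\iint K_h(x,y)(g(x)-g(y))^2\mu(dx)\mu(dy)=-2\int f_h\,g\,B_hg\,d\mu\le Cp\|g\|_\mu\|B_hg\|_\mu .$$
Take a maximal $r_0h/4$-separated subset of $S$. Let $U_1,\dots,U_N$ be the intersections with $S$ of the open balls of radius $r_0h/4$ around its points. They cover $S$ with bounded overlap, $\mu(U_a)\ge cp$, and $N\le C/p$. If $U_a$ meets $U_b$, then $K_h\ge c$ on $U_a\times U_b$.

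Since $S$ is connected, any two of these sets are joined by a chain of at most $N$ distinct sets in which neighbors intersect. Choose independent points from the conditional distributions $\mu(\cdot\mid U)$ along the chain, and apply the Cauchy–Schwarz inequality to the telescoping sum. This shows that the mean of $(g(x)-g(y))^2$ over $U_a\times U_b$ is at most $CNp^{-2}\mathcal E$. For $a=b$ this bound is immediate. Summing with the weights $\mu(U_a)\mu(U_b)$ gives
$$\|g\|_\mu^2\le Cp^{-3}\mathcal E\le Cp^{-2}\|g\|_\mu\|B_hg\|_\mu.\qquad\square$$

PROOF OF THEOREM 2.1. We work on $\Omega_n$. There the weights sum to one, so a constant may be subtracted from $m$. If $\sigma_n=0$, then $\bar m_n$ is constant and $\bar L_n\equiv0$. Otherwise we rescale and assume
$$\sigma_n=1,\qquad g:=\bar m_n,\qquad\int g\,d\mu=0,\qquad|g|\le M .$$

The functions $CV_n$ and $\bar L_n$ are symmetric in the observations, and the design is exchangeable. Their joint distribution is therefore unchanged if the errors are permuted by an independent uniform random permutation $\pi$. So let
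$$Y_i=g(X_i)+\varepsilon_i,\qquad\varepsilon_i=v(X_i)(e_{\pi(i)}-\bar e_n). \tag{3.8}$$
Then $v_0^2\le\|\varepsilon\|_n^2\le1$. Let $\mathbf E'$ denote expectation given the design. By Lemma 3.1,
$$\mathbf E'(a^T\varepsilon)^2\le C\|a\|^2,\qquad\mathbf E'(\varepsilon^TA\varepsilon)^2\le C\|A\|_F^2 \tag{3.9}$$
whenever $a$ and $A$ depend only on the design and $A$ has zero diagonal. With $\beta=wg-g$ and $b=Wg-g$,
$$\begin{aligned}\bar L_n(h)&=\|\beta\|_\mu^2+2\langle\beta,w\varepsilon\rangle_\mu+\varepsilon^TG\varepsilon,\\ CV_n(h)-\|\varepsilon\|_n^2&=\|b\|_n^2+2\langle b,W\varepsilon-\varepsilon\rangle_n+\varepsilon^T(\tilde G-2W/n)\varepsilon .\end{aligned} \tag{3.10}$$

Put $B=B_hg$ and $R=\|B\|_\mu^2+1/(np)$. In this proof, $F=O_P(r)$ means that $\sup_h|F(h)|/r(h)$ is bounded in probability as $n\to\infty$. We call $F$ *negligible* if for every $\eta>0$ there is $C_\eta$ such that, for large $n$,
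$$\mathbf P\{|F(h)|\le\eta R(h)+C_\eta/n\ \text{ for all }h\in I_n\}\ge1-\eta .$$
Both notions are understood uniformly in the admissible $m$, $v$ and errors. A sum of negligible functions is negligible, and a negligible function is $O_P(R)$. A function of order $o(1)O_P(R)$ is negligible. By Young's inequality, so are functions of the orders
$$O_P(n^{-1}p^{-3/4})\qquad\text{and}\qquad O_P(n^{-1/2}p^{-3/8}R^{1/2}).$$

*Step 1: the quadratic terms.* Let $A$ be the off-diagonal part of $G$, $\tilde G$ or $W/n$. By (3.4) and (3.5),
$$\|A\|_F^2+\|\partial A\|_F^2\le C/(n^2p).$$
Since $\int_0^1p^{1/2}dh/h<\infty$, (3.9) and Lemma 3.2 a) give $\varepsilon^TA\varepsilon=O_P(n^{-1}p^{-3/4})$. For the diagonal parts, (3.5) and (3.6) give
$$\frac c{np}\le\Delta:=\sum_jG_{jj}\varepsilon_j^2\le\frac C{np},\qquad\sum_j\tilde G_{jj}\varepsilon_j^2=(1+o(1))\Delta .$$
Hence both quadratic forms in (3.10) differ from $\Delta$ by negligible functions.

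*Step 2: the terms without errors.* Define
$$\psi(x,y)=\frac{K_h(x,y)(g(y)-g(x))}{f_h(x)}-B(x),\qquad\zeta(x)=\frac1n\sum_{j=1}^n\psi(x,X_j).$$
The fraction vanishes for $y=x$, so (3.3) gives
$$\beta(x)=(1+o(1))(B+\zeta)(x),\qquad b_i=(1+o(1))(B+\zeta)(X_i). \tag{3.11}$$
The function $\psi$ has the following properties: $\int\psi(x,y)\mu(dy)=0$, $|\psi|\le C/p$, $|\psi(x,x)|\le C$, and $\int|\psi|\,d\mu\le C$ in either variable. The function $\partial\psi$ has the same properties, and $B$ and $\partial B$ are bounded. By the product rule, the second moment bounds in (i)–(iii) below therefore hold for the derivatives as well. These moments are taken over the whole probability space.

(i) In $\|\zeta\|_\mu^2=n^{-2}\sum_{j,k}\langle\psi(\cdot,X_j),\psi(\cdot,X_k)\rangle_\mu$ the diagonal contributes at most $C/(np)$. Call the off-diagonal part $U$. Its terms are centered in each variable, are bounded by $C/p$ and have bounded mean modulus. Hence $\mathbf EU^2\le C/(n^2p)$, and $U=O_P(n^{-1}p^{-3/4})$ by Lemma 3.2 a).

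(ii) We have $\int B\zeta\,d(\mu_n-\mu)=n^{-2}\sum_{i,j}\chi(X_i,X_j)$, where
$$\chi(x,y)=B(x)\psi(x,y)-\langle B,\psi(\cdot,y)\rangle_\mu .$$
This function is centered in each variable, has second moment at most $C/p$, and is bounded on the diagonal. So the integral has second moment at most $C/(n^2p)$, and it is $O_P(n^{-1}p^{-3/4})$.

(iii) We have $F:=\int\zeta^2d(\mu_n-\mu)=n^{-3}\sum_{i,j,k}\chi(X_i,X_j,X_k)$, where now
$$\chi(x,y,z)=\psi(x,y)\psi(x,z)-\langle\psi(\cdot,y),\psi(\cdot,z)\rangle_\mu$$
is centered in each variable. The sum over distinct indices has second moment at most $Cn^3p^{-2}$. If exactly two indices agree, condition on the repeated design point. The sum over the remaining index then has independent centered terms with second moments at most $Cp^{-3}$. By Minkowski's inequality, all these terms together have $L_2$ norm at most $Cn^{3/2}p^{-3/2}$. The terms with $i=j=k$ sum to at most $Cn/p$ in modulus. Hence $\mathbf EF^2\le C(np)^{-3}$, and Lemma 3.2 a) gives
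$$\mathbf E\sup_h(npF)^2\le C/(nh_{\min}^s(n))\to0 .$$

(iv) Apply Lemma 3.2 b) in $L_2(\mu)$ with $Ta=\sqrt n\int a\,d(\mu_n-\mu)$ and $a(h)=B^2$. By (3.2), $\|a\|_\mu\le C\|B\|_\mu$ and $\|\partial^3a\|_\mu\le C\|g\|_\mu$. Lemma 3.4 gives $p^2\|g\|_\mu\le C\|B\|_\mu$. Therefore
$$\int B^2d(\mu_n-\mu)=O_P(n^{-1/2}p^{-3/8}R^{1/2}).$$

By (i), $\|B+\zeta\|_\mu^2=O_P(R)$. By (ii)–(iv), $\|B+\zeta\|_n^2-\|B+\zeta\|_\mu^2$ is negligible. Together with (3.11) this shows that $\|\beta\|_\mu^2$ and $\|b\|_n^2$ are $O_P(R)$ and that their difference is negligible. Moreover, $\|B\|_\mu^2\le2\|B+\zeta\|_\mu^2+2\|\zeta\|_\mu^2$, so that
$$R\le C(\|\beta\|_\mu^2+\Delta)+2U .$$

*Step 3: the linear terms.* Each linear term in (3.10) has the form $a(h)^T\varepsilon$, where $a(h)$ depends only on the design. By (3.4) and the product rule,
$$\|a\|\le Cn^{-1/2}(\|\beta\|_\mu+\|b\|_n),\qquad\|\partial^3a\|\le\Gamma:=Cn^{-1/2}(\|g\|_\mu+\|g\|_n).$$
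Markov's inequality gives $\|g\|_n=O_P(\|g\|_\mu)$. By Step 2 and Lemma 3.4, $\|a\|+p^2\Gamma=O_P(n^{-1/2}R^{1/2})$. Now (3.9) and Lemma 3.2 b), applied given the design, yield
$$a^T\varepsilon=O_P(n^{-1/2}p^{-3/8}R^{1/2}).$$

*Step 4: conclusion.* Both expressions in (3.10) differ from $\|\beta\|_\mu^2+\Delta$ by negligible functions. Combining this with the end of Step 2 and undoing the scaling, we obtain with probability at least $1-\delta/2$, for all $h\in I_n$,
$$cR_n(h)-C_\delta\frac{\sigma_n^2}n\le\bar L_n(h)\le C_\delta R_n(h),\qquad R_n(h)=\|B_h\bar m_n\|_\mu^2+\frac{\sigma_n^2}{nh^s}. \tag{3.12}$$
Consequently, with probability at least $1-\delta$, for all $h\in I_n$,
$$\Big|CV_n(h)-\frac1n\sum_{i=1}^n(Y_i-\bar m_n(X_i))^2-\bar L_n(h)\Big|\le\frac\delta3\bar L_n(h)+C_\delta\frac{\sigma_n^2}n .$$
The sum does not depend on $h$, and $(1+\delta/3)/(1-\delta/3)\le1+\delta$. Since $H_n$ minimizes $CV_n$, (2.2) follows. $\square$

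PROOF OF COROLLARY 2.1. Fix $\delta$, and let $\kappa=\|m-\int m\,d\mu\|_\mu>0$. By (2.3) there is $M$ such that, for large $n$, both (2.1) and $|\bar e_n|\le\kappa/2$ hold with probability at least $1-\delta$. Condition on such errors. Lemma 3.4 gives
$$R_n(h)\ge ch^{4s}+\frac{\sigma_n^2}{nh^s}\ge c\,(\sigma_n^2/n)^{4/5}. \tag{3.13}$$
Since $\delta$ is arbitrary, (3.12) and (2.3) imply $\sigma_n^2/n=o_P(\inf_h\bar L_n(h))$. The first claim now follows from (2.2). Under the additional condition also $\bar e_n^2=o_P(\inf_h\bar L_n(h))$. Hence $\sup_h|L_n(h)/\bar L_n(h)-1|\to0$ in probability, which gives the second claim. $\square$

## 4. Proof of Theorem 2.2

The following lemma controls close pairs of large errors. The passage from a subsequence to all $n$ by monotonicity follows the idea of Etemadi (1981).

**LEMMA 4.1.** *Let $0<\eta<1$. Let $z_i\ge0$ be numbers with $\sum_i(z_i/i)^{3/2}<\infty$ and $\sum_{i\le n}z_i\le\eta n$ for large $n$. Put $V_n^2=\sum_{i\le n}z_i^2$. Then $V_n/n\to0$, and almost surely, for all large $n$ and all $h>0$,*
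$$\sum_{j,k\le n,\ j\ne k}z_jz_k\Phi_h(X_j,X_k)\le C\eta\,(V_n^2+n^2h^s),$$
*where $C$ depends only on $\mu$.*

PROOF OF LEMMA 4.1. Since $V_n^{3/2}\le\sum_{i\le n}z_i^{3/2}$,
$$\sum_l(V_{2^l}/2^l)^{3/2}\le C\sum_i(z_i/i)^{3/2}<\infty. \tag{4.1}$$
In particular $V_n/n\to0$. We may assume that $V_n>0$ for large $n$. Put
$$T_n(r)=\sum_{j,k\le n,\ j\ne k}z_jz_kI_{\{\|X_j-X_k\|<r\}},\qquad q=r^s .$$
Terms with disjoint pairs of indices are independent. Hence (A1) gives, for large $n$,
$$\mathbf ET_n(r)\le c_0\eta n^2q,\qquad\operatorname{Var}T_n(r)\le C(qV_n^4+q^2n^2V_n^2).$$
By Chebyshev's inequality,
$$\mathbf P\{T_n(r)>(c_0+1)\eta(V_n^2+n^2q)\}\le\frac C{\eta^2}\,\frac{qV_n^2}{V_n^2+n^2q}\le\frac C{\eta^2}\,q^{1/4}\Big(\frac{V_n}n\Big)^{3/2}.$$
The sum of these bounds over $r=1,\frac12,\frac14,\dots$ is at most $C\eta^{-2}(V_n/n)^{3/2}$.

Group the integers $n$ according to the pair $(\lceil\log_2n\rceil,\lceil\log_2V_n\rceil)$, and let $\mathcal N$ consist of the largest element of each group. For $n\in\mathcal N$ with $\lceil\log_2n\rceil=l$, the values $V_n$ lie in different dyadic intervals and do not exceed $V_{2^l}$. So (4.1) gives $\sum_{n\in\mathcal N}(V_n/n)^{3/2}<\infty$. By the Borel–Cantelli lemma, almost surely
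$$T_n(r)\le C\eta(V_n^2+n^2r^s)$$
for all large $n\in\mathcal N$ and all dyadic $r\le1$.

Now $T_n(r)$ is nondecreasing in $n$ and $r$, and within a group $n$ and $V_n$ vary by a factor of at most two. With a larger $C$ the bound therefore extends to all large $n$ and all $r\le1$. For $r>1$ it is trivial. It remains to use
$$\Phi_h(x,y)\le C\sum_{l\ge0}2^{-l(d+2)}I_{\{\|x-y\|<2^lh\}}.\qquad\square$$

PROOF OF THEOREM 2.2. Fix a small $\eta>0$. The constants below do not depend on $\eta$. Write $e_i=e_i'+e_i''$, where $e_i'$ is $e_i$ truncated at a fixed level and then centered. Choose the level so large that $\mathbf E|e_1''|<\eta$, and put $z_i=|e_i''|$.

By the ergodic theorem, almost surely $n^{-1}\sum_{i\le n}e_i'\to0$ and $\sum_{i\le n}z_i\le\eta n$ for large $n$. Moreover,
$$\sum_i\mathbf E\min\{1,(z_i/i)^{3/2}\}\le C\,\mathbf Ez_1<\infty,$$
so $\sum_i(z_i/i)^{3/2}<\infty$ a.s. Condition on an error sequence with these properties. All statements below hold almost surely, for large $n$ and all $h\in I_n$.

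Let $\varepsilon'$ and $\xi$ be the vectors with entries $v(X_i)e_i'$ and $v(X_i)e_i''$, and let $B=B_hm$. Apply Lemma 3.3 a) with $\gamma_i=1$ to $K_h(x,y)m(y)$, and with $\gamma_i=e_i'$ to $K_h(x,y)v(y)$ and to $pK_h(x,y)v(y)/f_h(y)$. With (3.3) this gives, uniformly over $S$ or over the coordinates,
$$w(m+\varepsilon')-m=B+o(1),\qquad W(m+\varepsilon')-m=B+o(1),\qquad W^T\varepsilon'=o(1). \tag{4.2}$$
Since $B$ and $\partial B$ are bounded, Lemma A.1 on a net of bandwidths also gives
$$\|B\|_n^2=\|B\|_\mu^2+o(1),\qquad\langle\varepsilon',B\rangle_n=o(1). \tag{4.3}$$

Put $\rho(h)=V_n^2/(n^2p)$. By (3.5) and Lemma 4.1, the off-diagonal parts of $\xi^TG\xi$ and $\xi^T\tilde G\xi$, and also $\langle\xi,W\xi\rangle_n$, are at most $C\eta(1+\rho)$ in modulus. By (3.5) and (3.6), the two diagonal parts lie between $c\rho$ and $C\rho$. The column sums of $W$ are bounded, so
$$\frac1n\sum_i\big(|\xi_i|+|(W\xi)_i|\big)\le C\eta .$$

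By (4.2), the vector $u$ with entries $m_{n,i}^{(h)}(X_i)-m(X_i)$ equals $B+W\xi+o(1)$. From the bounds just obtained, (4.2) and (4.3) we get
$$\|u\|_n^2=\|B\|_\mu^2+\xi^T\tilde G\xi+O(\eta),\qquad\langle\varepsilon',u\rangle_n=o(1),\qquad|\langle\xi,u\rangle_n|\le C\eta(1+\rho).$$
Now $CV_n(h)-\|\varepsilon'+\xi\|_n^2=\|u\|_n^2-2\langle\varepsilon'+\xi,u\rangle_n$. If $\eta$ is small enough, it follows that
$$\|B\|_\mu^2+c\rho(h)-C\eta\le CV_n(h)-\|\varepsilon'+\xi\|_n^2\le\|B\|_\mu^2+C\rho(h)+C\eta .$$
Similarly, $m_n^{(h)}-m=B+w\xi+o(1)$ gives $L_n(h)\le C(\|B\|_\mu^2+\rho(h)+\eta)$.

Let $h_0$ be a fixed power of $1/2$. Then $h_0\in\mathcal Q_n$ for large $n$, and $\rho(h_0)\to0$. From $CV_n(H_n)\le CV_n(h_0)$ we obtain
$$\limsup_{n\to\infty}L_n(H_n)\le C\big(\|B_{h_0}m\|_\mu^2+\eta\big)\quad\text{a.s.}$$
Let $h_0$ and $\eta$ tend to zero along sequences, and use Lemma 3.4. $\square$

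## 5. Proof of Theorem 2.3

For an arbitrary design we have no deterministic lower bound on the diagonal part. We use a self-normalized inequality instead.

**LEMMA 5.1.** *Let $\varepsilon_j=g_j(\pi(j))$ be as in Lemma 3.1, with mean zero and variance at most one. Let $A$ have zero diagonal and operator norm at most $C_0$, and let $\sum_iA_{ij}^2\le C_0D_j$ for all $j$. Put $\Delta=\sum_jD_j\varepsilon_j^2$. Then for $0<\eta<1$ and $t\ge4$*
$$\mathbf P\{|\varepsilon^TA\varepsilon|>\eta(\Delta+t)\}\le C\eta^{-2}t^{-1/2},$$
*where $C$ depends only on $C_0$.*

PROOF OF LEMMA 5.1. The event is contained in the union, over $\theta=t,2t,4t,\dots$, of
$$E_\theta=\{\Delta\le\theta,\ |\varepsilon^TA\varepsilon|>\eta\theta/2\}.$$
It suffices to show $\mathbf P(E_\theta)\le C\eta^{-2}\theta^{-1/2}$. Put $Z=\sum_j\min\{1,D_j\varepsilon_j^2/\theta\}$ and $\lambda=\mathbf EZ$. Lemma 3.1 gives $\operatorname{Var}Z\le2\lambda$. If $\lambda\ge\theta^{1/2}$, then
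$$\mathbf P(E_\theta)\le\mathbf P\{Z\le1\}\le8/\lambda\le8\theta^{-1/2}.$$

Let $\lambda<\theta^{1/2}$. Write $\varepsilon_jI_{\{D_j\varepsilon_j^2\le\theta\}}=\nu_j+\xi_j$, where $\nu_j$ is the mean, and let $\tau_j^2=\mathbf E\xi_j^2$. Since $\mathbf E\varepsilon_j=0$, the Cauchy–Schwarz inequality gives $\nu_j^2\le\mathbf P\{D_j\varepsilon_j^2>\theta\}$. Hence
$$\|\nu\|^2\le\lambda,\qquad\tau_j^2\le1,\qquad\sum_jD_j\tau_j^2\le\theta\lambda .$$
By Lemma 3.1,
$$\mathbf E\big((\xi+\nu)^TA(\xi+\nu)\big)^2\le C(\theta\lambda+\lambda+\lambda^2)\le C\theta^{3/2}.$$
On $E_\theta$ we have $\varepsilon=\xi+\nu$, so Markov's inequality completes the proof. $\square$

PROOF OF THEOREM 2.3. If $\sigma_n=0$, then $CV_n=\tilde L_n$. Otherwise assume $\sigma_n=1$, introduce the permutation as in (3.8) with $g=\bar m_n$, and condition on the design. With $b=Wg-g$,
$$n\tilde L_n(h)=\|b+W\varepsilon\|^2,\qquad nCV_n(h)=\|\varepsilon\|^2+n\tilde L_n(h)-2b^T\varepsilon-2\varepsilon^TW\varepsilon .$$
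The row sums of $W$ are at most one, and its column sums are bounded by Lemma A.2. So its operator norm is bounded by a constant depending only on $K$. Put $D_j=\sum_iW_{ij}^2$. Lemma 5.1 applies to $W$. It also applies to the off-diagonal part of $W^TW$, because the $j$-th column of $W^TW$ is $W^T$ times the $j$-th column of $W$. For $a=b$ and $a=W^Tb$, Lemma 3.1 and Chebyshev's inequality give
$$\mathbf P\{|a^T\varepsilon|>\eta(\|b\|^2+t)\}\le C\eta^{-2}t^{-1}.$$

Take $t=C'|\mathcal Q_n|^2\eta^{-4}\delta^{-2}$ with $C'$ large, and put $N=\|b\|^2+\Delta$. With probability at least $1-\delta$, for all $h\in\mathcal Q_n$,
$$|n\tilde L_n(h)-N|\le3\eta(N+t),\qquad\big|nCV_n(h)-\|\varepsilon\|^2-n\tilde L_n(h)\big|\le4\eta(N+t).$$
Choose $\eta$ as a sufficiently small multiple of $\delta$ and use that $H_n$ minimizes $CV_n$. $\square$

## 6. Proof of Theorem 2.4

a) The errors chosen below satisfy (2.3). By (3.12) and (3.13), for large $n$ and with probability at least $3/4$,
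$$L_n(h_n)\ge c\Big(h_n^{4s}+\frac{\sigma_n^2}{nh_n^s}\Big)-o(1). \tag{6.1}$$
If $h_n\not\to0$, take independent random signs as errors.

Otherwise choose increasing $n_k\ge2^{k+1}$ with $h_{n_k}^{s/2}\le2^{-k}$ such that $M_k=n_kh_{n_k}^{s/2}>1$ increases to infinity. This is possible by (A3). Let $e_1$ be symmetric, with $|e_1|=M_k$ with probability $1/n_k$ for each $k$, and $|e_1|=1$ otherwise. Then $\mathbf E|e_1|\le2$.

With probability at least $0.6$, one of the first $n_k$ errors has modulus $M_k$. If also $|\bar e_{n_k}|\le M_k/2$, which has probability tending to one, then
$$\sigma_{n_k}^2\ge\frac{M_k^2}{4n_k}=\frac{n_kh_{n_k}^s}4 .$$
Now (6.1) proves the claim.

b) We choose numbers $q_1,n_1,q_2,n_2,\dots$ in this order, with $q_k$ small and $n_k$ a large power of $2^{30}$. Put $\ell_k=n_k^{-7/10}$ and $M_k=n_k^{3/5}$, so that $\ell_k\in\mathcal Q_{n_k}$.

Stage $k$ of $\mu$ lies in $(2^{-k},2^{-k+1})$. It consists of two *heavy* atoms of mass $q_k$ at distance $\ell_k$, and of $n_k^{2/3}$ *light* atoms of mass $1/n_k$. The remaining mass, at least $1/2$, is placed at $0$. Since $n_k^{2/3}\ell_k$ is small, we can arrange that $0$ and the atoms of the first $k$ stages have mutual distances at least $\ell_k$. Let $m=1$ at the left heavy atom of each stage and $m=0$ elsewhere. Let $e_1$ be symmetric, with $\mathbf P\{|e_1|=M_k\}=n_k^{-2/3}$ for each $k$, and $e_1=0$ otherwise. Then $\mathbf E|e_1|=\sum_kn_k^{-1/15}<\infty$.

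The later parameters are chosen so that a sample of size $n_k$ contains a design point or an error from a later stage with probability at most $1/k$. We may therefore move these design points and errors to $0$, and study $n=n_k\to\infty$ with $k$ and the earlier parameters fixed. The $o(1)$ and $O(\cdot)$ terms below are in probability and uniform in $h$.

Call all atoms *big* except the light ones of stage $k$. The number of big atoms is fixed, and their masses are bounded below. The errors have bounded mean modulus, variance $o(n)$ and maximum $o(n)$. Hence their average on each big atom is $o(1)$, also when any one observation is left out.

Let $E$ be the event that exactly one observation on the light atoms of stage $k$ has error $\pm M_k$, and that no other observation falls on its atom. Then $\mathbf P(E)\ge(1-2/n)^{n-1}\ge1/8$ for large $n$. On $E$ these light atoms carry $o(n)$ observations, whose responses have total modulus $o(n)$. The contributions to $CV_n(h)-n^{-1}\sum_ie_i^2$ on $E$ are as follows.

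- For an observation on a big atom $a$, the leave-one-out prediction is $m(a)+B_hm(a)+o(1)$. These observations contribute $\sum_a\mu(\{a\})(B_hm(a))^2+o(1)$.
- The prediction for the exceptional observation is $O(1)$, because it is zero or a convex combination of averages on big atoms and of bounded responses. This observation contributes $O(M_k/n)=o(1)$.
- The other observations on the light atoms of stage $k$ have bounded errors. They contribute at least $-o(1)$ for every $h$, and $o(1)$ for $h=\ell_k$.

For $h=\ell_k$ the bias vanishes at all atoms. For $h\ge2\ell_k$ we have $|B_hm|\ge K(1/2)q_k$ at the left heavy atom of stage $k$. If $n_k$ is large enough, then $E\cap\{H_n\le\ell_k\}$ thus has probability at least $1/9$. On this event the estimate equals $\pm M_k$ at the exceptional atom, so
$$L_n(H_n)\ge M_k^2/n_k=n_k^{1/5}.$$
In the original model this inequality has probability at least $1/9-1/k$. $\square$

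## Appendix

### A. Two inequalities used in the proofs

**LEMMA A.1.** (Bernstein's inequality, see Györfi *et al.* (2002), Appendix A) *Let $Z_1,\dots,Z_n$ be independent, with $\mathbf EZ_i=0$, $|Z_i|\le a$ and $\sum_i\mathbf EZ_i^2\le V$. Then for $t>0$*
$$\mathbf P\Big\{\Big|\sum_iZ_i\Big|>t\Big\}\le2\exp\Big(-\frac{t^2}{2V+2at/3}\Big).$$

**LEMMA A.2.** (Kohler, Krzyżak and Walk (2003), Lemma 4.1 a)) *For each boxed kernel $K$ there is a constant $C$ such that, for all $n\ge2$, $h>0$, $x_1,\dots,x_n\in\mathbb R^d$ and $j\le n$,*
$$\sum_{i\ne j}\frac{K_h(x_i,x_j)}{\sum_{k\ne i}K_h(x_i,x_k)}\le C .$$

## References

Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression, arXiv:1909.05495.

Daniels, H. E. (1944). The relation between measures of correlation in the universe of sample permutations, *Biometrika*, **33**, 129–135.

Devroye, L. P. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation, *Ann. Statist.*, **8**, 231–239.

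Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains, *Ann. Appl. Probab.*, **1**, 36–61.

Efromovich, S. (1999). How to overcome the curse of long-memory errors, *IEEE Trans. Inform. Theory*, **45**, 1735–1741.

Etemadi, N. (1981). An elementary proof of the strong law of large numbers, *Z. Wahrsch. Verw. Gebiete*, **55**, 119–122.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York.

Härdle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation, *Ann. Statist.*, **13**, 1465–1481.

Hoeffding, W. (1951). A combinatorial central limit theorem, *Ann. Math. Statist.*, **22**, 558–566.

Kohler, M., Krzyżak, A. and Walk, H. (2003). Strong consistency of automatic kernel regression estimates, *Ann. Inst. Statist. Math.*, **55**, 287–308.

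Kulik, R. and Lorek, P. (2011). Some results on random design regression with long memory errors and predictors, *J. Statist. Plann. Inference*, **141**, 508–523.

Leung, D. H.-Y. (2005). Cross-validation in nonparametric regression with outliers, *Ann. Statist.*, **33**, 2291–2310.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set, *Ann. Statist.*, **15**, 958–975.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression, *Ann. Statist.*, **8**, 240–246.

Walk, H. (2002). On cross-validation in kernel and partitioning regression estimation, *Statist. Probab. Lett.*, **59**, 113–123.

Wong, W. H. (1983). On the consistency of cross-validation in kernel nonparametric regression, *Ann. Statist.*, **11**, 1136–1141.

Yang, Y. (2001). Nonparametric regression with dependent errors, *Bernoulli*, **7**, 633–655.
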